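# Exact Posterior Sampling with Arbitrary Probability Tables: The Average Cost in Treewidth-Bounded Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We present an algorithm that samples exactly from the posterior distribution of a Boolean Bayesian network (BN) with arbitrary indegrees and arbitrary conditional probability tables (CPTs). The CPTs are used only through queries that simulate one node given its parents. The output is exact for every observation of positive probability. Suppose that the BN has $n$ nodes, that its *unmoralized* graph is given with a tree decomposition of width $k$, and that the observation is generated by the BN itself. Then the expected number of queries is $O(4^k n^2\log n)$. For $k\ge2$ and $n$ at least a sufficiently large constant times $k^2$, we give an unconditional query lower bound that matches this up to a factor polynomial in $k$ and $\log n$. The lower bound holds even for estimating one posterior probability to within $1/4$.

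## 1 INTRODUCTION

A Bayesian network (BN) describes a joint distribution by a directed acyclic graph (dag) and one conditional probability table (CPT) per node (Pearl, 1988). Simulating a BN is easy whenever its individual nodes can be simulated. Reasoning backwards from an observation is intractable in general, even approximately (Cooper, 1990; Dagum and Luby, 1993).

The classical tractable case is that in which the *moralized* graph has bounded treewidth (Lauritzen and Spiegelhalter, 1988). This forces all indegrees to be bounded. Rosenkrantz et al. (2014) showed that it is enough to bound the treewidth $k$ of the unmoralized graph, provided the CPTs are symmetric or, more generally, $r$-symmetric for a fixed $r$. For symmetric CPTs their algorithm takes $O(n^{2k+3})$ time. They also showed that without such a condition, exact inference is #P-hard even on trees.

That hardness result concerns the exact value of a probability. It does not say whether one can produce an exactly distributed *explanation* of the observations that a network actually generates. We therefore ask the following question. If nothing is assumed about the CPTs, does small unmoralized treewidth still allow a BN to be run backwards, and at what cost?

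**Our Contributions:** We answer the question for Boolean variables, given a tree decomposition of width $k$. Cost is measured in queries to the CPTs and is averaged over observations drawn from the BN.

1. We give a sampler whose output has exactly the posterior distribution for every observation of positive probability. Its average cost is $O(4^kn^2\log n)$ queries, together with $O(4^kn^3\log n)$ other operations (Theorem 3.8). The CPTs may be deterministic, and no positivity or mixing condition is needed. Only the cost is averaged, so an atypical observation can slow the algorithm down but cannot bias it.

2. For $k\ge2$ and $n\ge C_0k^2$, where $C_0$ is a constant, we exhibit dags of treewidth at most $k$ that require an average cost of $\Omega\big(4^kn^2/(k^2(k+\log n)^2)\big)$ queries, even for coarse approximate inference (Theorem 4.1). Thus the base 4 and the exponent 2 are simultaneously optimal. In the worst case over networks, exactness costs at most a polylogarithmic factor more than approximation.

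The sampler also yields estimates of posterior probabilities and of the probability of the observation, with accuracy guarantees that hold for every observation of positive probability (Corollary 3.9). Applied to circuits, it shows that no polynomial size circuit of treewidth $O(\log n)$ computes a one-way function, whatever efficiently computable gates it uses (Section 4.2).

Our guarantee differs in kind from that of Rosenkrantz et al., who compute exact probabilities for worst-case observations. Under a standard assumption, some such difference is necessary to remove $k$ from the exponent of $n$, even for symmetric CPTs (Proposition 4.3).

Section 2 gives definitions and reviews earlier work. Section 3 develops the sampler, Section 4 proves the hardness results, and Section 5 lists some open questions.

## 2 DEFINITIONS AND PREVIOUS WORK

### 2.1 BAYESIAN NETWORKS

Throughout, $G(V,E)$ is a BN with $n\ge2$ Boolean nodes. For $Y\subseteq V$, a **$Y$-configuration** assigns a value to each node of $Y$. If $x$ assigns values to $v$ and its parents, then $p_v(x)$ denotes the probability that the CPT of $v$ gives to the value $x(v)$ under those parent values. A $V$-configuration $y$ has probability
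$$\Pr\{y\}=\prod_{v\in V}p_v(y).$$
We fix an arbitrary set $O\subseteq V$ of observed nodes. An **observation** is an $O$-configuration $\omega$, and $\Pr\{\omega\}$ is the total probability of its extensions.

**Definition 2.1** *Let $\omega$ be an observation with $\Pr\{\omega\}>0$.*

1. *The* SAMP *problem is to output an extension $y$ of $\omega$ with probability exactly $\Pr\{y\}/\Pr\{\omega\}$.*
2. *The* INF *problem is to find $\Pr\{v=1\mid\omega\}$ for a given node $v$.*
3. *The* PROB *problem is to find $\Pr\{\omega\}$.*
4. *The* MPE *problem is to find a most probable extension of $\omega$.*

### 2.2 TREE DECOMPOSITIONS

**Definition 2.2** *A **tree decomposition** of $G$ is a tree whose nodes carry subsets of $V$, called bags, such that the endpoints of each edge of $G$ share a bag and the bags containing any one node of $G$ form a nonempty subtree. Its **width** is the largest bag size minus one. The **treewidth** of $G$ is the least possible width.*

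No edges are added between the parents of a node. We assume that a decomposition of width $k$ is supplied with the BN.

### 2.3 ACCESSING CPTs

A CPT may have exponentially many rows. It might, for instance, be a neural network or a simulation program. We treat it as a black box.

**Definition 2.3** *(a) A **query** names a node $v$ and values for its parents. It returns a fresh random value of $v$, drawn from the corresponding row of the CPT.*

*(b) If an algorithm makes $t(\omega)$ queries in expectation on observation $\omega$, its **average cost** is $\sum_\omega\Pr\{\omega\}\,t(\omega)$, where the sum is over observations of positive probability.*

If table entries can be evaluated, one evaluation implements a query. Our lower bounds hold even when a query returns the entry itself. In counting other operations, we charge one unit for an arithmetic operation or for generating a uniform or exponential random variable.

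**Example:** Logic sampling (Henrion, 1988) simulates the BN until the result agrees with $\omega$. It solves SAMP with $1/\Pr\{\omega\}$ simulations in expectation. The average number of simulations is therefore the number of possible observations, which can be $2^{|O|}$. □

### 2.4 OTHER RELATED WORK

Exact methods for large indegrees rely on structure inside the CPTs, such as causal independence (Zhang and Poole, 1996), context-specific independence (Boutilier et al., 1996) or symmetry (Rosenkrantz et al., 2014). The algorithm of Peterseim and Lopuhaä-Zwakenberg (2026) for probabilistic programs similarly needs every function in the program to have small treewidth. The approximation algorithm of Dagum and Luby (1997) needs no bound on treewidth, but it excludes extreme probabilities and its bound is exponential in the number of observed nodes.

Our algorithm combines populations of partial samples along a tree, as in divide-and-conquer sequential Monte Carlo (Lindsten et al., 2017; Kuntz et al., 2021). That method is approximate at any finite population size. Poisson offspring numbers were used by Cąkała et al. (2021), and the planted-lineage argument in Lemma 3.4 is a form of the spine method (Lyons et al., 1995).

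The closest work concerns exact sampling for state-space and Feynman–Kac models.

- Andrieu et al. (2012) tune a branching process by a preliminary run, dominate the offspring of an unknown trajectory, and apply coupling from the past. They leave complexity bounds open.
- Lee et al. (2014) use regeneration, which requires a known lower bound on a regeneration probability.
- Deligiannidis et al. (2020) select a path through an ensemble, replace the weights that involve this path by upper bounds, and accept with the ratio of the two resulting totals. For $T$ time steps they obtain cost $O(T^3)$, assuming that the weights lie between positive constants.

We take the preliminary run from the first of these papers and the form of the acceptance step from the third. In our setting a CPT can read a whole subtree, so populations are built from one another and the selected sample influences many others. The new ingredients are a padding step that removes this influence exactly, a bound on the acceptance rate that uses only the normalization of the CPTs, and a bound on population growth that holds for every observation. We know of no earlier polynomial average-cost bound for exact sampling with unrestricted CPTs on graphs of bounded unmoralized treewidth.

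## 3 AN EXACT SAMPLER FOR TREEWIDTH-BOUNDED BNs WITH ARBITRARY CPTs

### 3.1 OVERVIEW

The algorithm repeats independent trials until one succeeds. A trial grows pools of partial configurations bottom-up and picks one complete configuration $y$ from the final pool. This choice is biased, because the size of the pool is correlated with $y$. To correct the bias, we erase the values of $y$ from the pools and let every test that involves an erased value succeed. The pools can only grow, and their new distribution does not depend on $y$. We then accept $y$ with probability equal to the ratio of the old and new final pool sizes.

### 3.2 NOTES ON ELIMINATION TREES

An **elimination tree** is a rooted tree on $V$ in which the endpoints of every edge of $G$ are an ancestor and a descendant. The words *child*, *ancestor* and *root* will refer to this tree, while *parent* always refers to $G$.

Let $r$ be the root, $\mathrm{ch}(v)$ the set of children of $v$, and $D_v$ the set of nodes in the subtree of $v$, including $v$. Let $S_v$ be the set of nodes outside $D_v$ that are adjacent in $G$ to a node of $D_v$, and put $X_v=S_v\cup\{v\}$. All nodes of $S_v$ are ancestors of $v$. Hence $S_r=\emptyset$, and $S_u\subseteq X_v$ for $u\in\mathrm{ch}(v)$. An **antichain** is a set $C$ of nodes none of which is an ancestor of another. We write $D_C=\bigcup_{v\in C}D_v$.

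The following standard construction gives $|S_v|\le k$ for all $v$. Root the given decomposition at a nonempty bag, and let $t(v)$ be the topmost bag containing $v$. Make $u$ an ancestor of $v$ if $t(u)$ is strictly above $t(v)$, or if $t(u)=t(v)$ and $u$ comes first in a fixed numbering. Adjacent nodes share a bag, so this defines an elimination tree. A node of $S_v$ occurs in a bag at or above $t(v)$ and in a bag at or below $t(v)$. Thus $X_v$ is contained in the bag $t(v)$.

### 3.3 RECORDS AND RUNS

**Definition 3.1** *(a) A **record** at $v$ is a map $x:D_v\cup S_v\to\{0,1,*\}$ that has no star on $S_v$. A star stands for an erased value.*

*(b) For an $S_v$-configuration $\alpha$, the **blank** $\bot_\alpha$ is the record that equals $\alpha$ on $S_v$ and is starred on all of $D_v$.*

*(c) If $x(w)\ne *$ and some parent of $w$ is starred in $x$, we set $p_w(x)=1$.*

Starring parents of $w$ never decreases $p_w$. Each node $v$ will hold a **pool** of **items**, each carrying a record at $v$. Different items may carry the same record.

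**Definition 3.2** *An $X_v$-configuration $\beta$ is **admissible** if $v\notin O$ or $\beta(v)=\omega(v)$. A **combination** at $v$ consists of an admissible $\beta$ and, for each $u\in\mathrm{ch}(v)$, an item in the pool of $u$ that agrees with $\beta$ on $S_u$. Its record is the union of $\beta$ and the records of these items.*

Admissibility is checked only at $v$, and not on $S_v$. At a leaf, the combinations are just the admissible configurations.

**Definition 3.3** *Let $j\ge0$ be an integer and let $\rho=(\rho_v)_{v\in V}$ be positive **rates**. The process $\mathrm{Run}(j,\rho)$ visits the nodes bottom-up and does the following at $v$.*

1. *Each combination independently receives a Poisson$(\rho_v)$ number of **draws**.*
2. *Each draw independently **survives** with probability $p_v(x)$, where $x$ is the record of its combination.*
3. *The pool of $v$ consists of the surviving draws, with these records, and $j$ copies of every blank.*

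A draw needs at most one query. It survives if a parent of $v$ is starred, and otherwise it survives if the query returns $x(v)$.

**Example:** Let $G$ be a star whose edges point to an observed center $r$, and let the other nodes be the children of $r$. A draw at $r$ takes one item from each leaf and tests whether these parent values produce $\omega(r)$. If one of the items is blank, the test is waived. □

### 3.4 ALGORITHM FOR THE SAMP PROBLEM

#### 3.4.1 Information Maintained by the Algorithm

During a trial, the algorithm stores the rates, the pools, and every draw with its combination and outcome. Draws that did not survive are stored too. Table 1 lists the parameters. The weights $\theta_v$ occur only in the analysis, and they satisfy
$$\theta_v\,\rho_v=\prod_{u\in\mathrm{ch}(v)}\theta_u. \tag{1}$$

Table 1: Parameters of the Algorithm

| Symbol | Value | Role |
|---|---|---|
| $q$ | $\lceil\log_2n\rceil$ | Order of a moment in the analysis |
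| $\lambda$ | $q+2$ | Copies of each blank in the pilot run |
| $M$ | $8\cdot4^k\lambda n$ | Expected draws per node in the pilot run |
| $L$ | $6nM$ | Cutoff on the number of draws |
| $\theta_v$ | $\prod_{w\in D_v}\rho_w^{-1}$ | Weight of one item at $v$ |

#### 3.4.2 Description of the Algorithm

A trial has four parts, each using fresh randomness.

**Part 1 (Pilot):** Perform a run with $\lambda$ copies of each blank, choosing the rates along the way. On reaching $v$, count its combinations, say $K_v$, and set $\rho_v=M/K_v$. The blanks ensure that $K_v\ge1$. Only the rates are kept.

**Part 2 (Proposal):** Perform $\mathrm{Run}(0,\rho)$. The trial fails if the number of draws exceeds $L+n$ or the pool of $r$ is empty. Otherwise let $N$ be the size of that pool, and choose one of its items uniformly. Its record $y$ is an extension of $\omega$. Following combinations downwards from this item selects one item at each node. These $n$ items form the **spine**.

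**Part 3 (Padding):** Transform the proposal bottom-up, doing the following at each node $v$.

(a) Replace the record of the spine item by the blank $\bot_{y|S_v}$. This item no longer counts as a draw. Add one new item $\bot_\alpha$ for each $\alpha\ne y|S_v$.

(b) Keep every other draw on its combination, and recompute its record from the updated items. If a parent of $v$ is now starred, the draw survives. Otherwise it keeps its old outcome.

(c) Give a Poisson$(\rho_v)$ number of fresh draws to each combination that uses an item which was absent from the proposal's pools. Test these draws as usual.

The trial fails if the total number of draws in the padded run exceeds $L$.

**Part 4 (Acceptance):** Let $N^+$ be the size of the padded pool of $r$. Output $y$ with probability $N/N^+$. Otherwise the trial fails.

Padding changes an old record at $v$ only by starring values in $D_v$. Hence the combinations that use only old items are exactly the old combinations. Moreover, every old item remains an item, so $N^+\ge N$ and Part 4 is well defined.

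#### 3.4.3 Proof of Correctness

For the analysis, consider a separate execution of $\mathrm{Run}(1,\rho)$ with the pilot's rates. We call it the **reference run**. Let $\Delta$ be its total number of draws, and let $N_1\ge1$ be the size of its pool at $r$.

**Lemma 3.4** *A trial outputs any given extension $y$ of $\omega$ with probability*
$$\Pr\{y\}\cdot\mathbb E\left[\frac{\mathbf 1\{\Delta\le L\}}{\theta_rN_1}\right].$$

**Proof:** Condition on $\rho$. The padded run retains all but $n$ of the proposal's draws, so the cutoff in Part 2 rejects only trials that would fail in Part 3. We may thus ignore it, and apply the cutoff of Part 3 after padding is complete.

Define the *$y$-planted run* like $\mathrm{Run}(0,\rho)$, but with one extra surviving draw at each $v$. This planted draw is placed on the combination formed by $y|X_v$ and the planted items of the children. Let $F\ge0$ be a function of a run and a spine that does not depend on the order of the draws. We claim that
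$$\mathbb E\sum_{i}F(\text{proposal},\text{spine of }i)=\Big(\prod_v\rho_v\,p_v(y)\Big)\,\mathbb E\,F(\text{planted run},\text{planted items}), \tag{2}$$
where $i$ ranges over the items at $r$ with record $y$.

To see this, describe a run by listing the sequence of outcomes of the draws on each combination. A sequence of length $J$ at $v$ has probability $\exp(-\rho_v)\rho_v^J/J!$ times the product of the probabilities of its outcomes. Given a run with a marked spine for $y$, remove each spine draw from its sequence and regard it as planted. This gives an outcome of the planted run with the same combinations. If the affected sequence at $v$ had length $J_v$, then exactly $\prod_vJ_v$ marked runs give this planted outcome. Each of them has probability $\prod_v(\rho_vp_v(y)/J_v)$ times that of the planted outcome. This proves (2).

Let $\Delta^+$ be the number of draws after padding. A given item at $r$ is chosen with probability $1/N$ and, if $\Delta^+\le L$, is accepted with probability $N/N^+$. So the probability of output $y$ is the left side of (2) when $F$ is the expectation of $\mathbf 1\{\Delta^+\le L\}/N^+$ over the padding. The product on the right side equals $\Pr\{y\}/\theta_r$.

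It remains to show that the padded $y$-planted run has the distribution of $\mathrm{Run}(1,\rho)$. Since $y$ is fixed, we can generate the planted run and its padding together, one node at a time. Condition on everything generated before $v$.

- Apart from the planted draw, each old combination receives a Poisson$(\rho_v)$ number of draws. By (c), so does each new combination. These numbers are independent.
- Each such draw survives independently with probability $p_v(x)$, where $x$ is its updated record. For an old draw this holds by (b): either a parent of $v$ is starred and the probability is 1, or the values of $v$ and its parents are unchanged.
- By (a), the remaining items are one copy of each blank.

This is the step of $\mathrm{Run}(1,\rho)$ at $v$. Averaging over $\rho$ completes the proof. ■

The expectation in Lemma 3.4 does not involve $y$. Consequently, a successful trial has exactly the posterior distribution.

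#### 3.4.4 Running Time Analysis

We show that $\theta_rN_1$ is small on average, and that the cutoff is met with probability at least $1/2$. Write $U(\omega)=\mathbb E[\theta_rN_1]$.

**Lemma 3.5** $\sum_\omega U(\omega)\le2$, *where the sum is over all $O$-configurations.*

**Proof:** Within $D_v$, the pilot and the reference run depend on $\omega$ only through its restriction to $O\cap D_v$. For fixed $\omega$, disjoint subtrees are independent.

For a record $x$ at $v$, take the expectation of $\theta_v$ times the number of pilot items with record $x$. Let $m_v(x)$ be the sum of this quantity over all $(O\cap D_v)$-configurations. Let $\Theta_v$ be the corresponding sum of $\mathbb E\,\theta_v$. Finally, let $m_v[\alpha]$ be the total of $m_v(x)$ over records with $x|S_v=\alpha$.

If $v\in O$, each $\beta$ is admissible for exactly one value of $\omega(v)$. Hence (1) and $\rho_v=M/K_v$ give
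$$m_v(x)=p_v(x)\prod_{u\in\mathrm{ch}(v)}m_u\big(x|(D_u\cup S_u)\big)\ \text{ if }x(v)\ne*,\qquad m_v(\bot_\alpha)=\lambda\Theta_v, \tag{3}$$
$$\Theta_v=\frac1M\sum_{\beta\in\{0,1\}^{X_v}}\ \prod_{u\in\mathrm{ch}(v)}m_u[\beta|S_u]. \tag{4}$$
All other records have $m_v(x)=0$. Unrolling (3), we obtain
$$m_v[\alpha]=\sum_{C}\ \prod_{c\in C}\lambda\Theta_c\ \sum_x\ \prod_{w\in D_v\setminus D_C}p_w(x).$$
Here $C$ ranges over the antichains in $D_v$, including the empty one, and $x$ ranges over the records that extend $\alpha$ and are starred exactly on $D_C$.

Evaluate the inner sum by summing out the nodes of $D_v\setminus D_C$ in reverse topological order of $G$. A node with no starred parent contributes 1, since each row of its CPT sums to 1. A node with a starred parent contributes 2. Nodes of the second kind lie in $\bigcup_{c\in C}S_c$, so the inner sum is at most $2^{k|C|}$. Therefore
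$$m_v[\alpha]\le\prod_{c\in D_v}\big(1+2^k\lambda\Theta_c\big). \tag{5}$$

We now show by induction that $\Theta_v\le2^{k+2}/M$, which is equivalent to $2^k\lambda\Theta_v\le1/(2n)$. If this holds below $v$, then (4) and (5) yield
$$\Theta_v\le\frac{2^{k+1}}M\Big(1+\frac1{2n}\Big)^n\le\frac{2^{k+2}}M.$$
By (5), the total of $m_r$ is at most 2.

The analogous quantities for the reference run satisfy (3) with $\lambda$ replaced by 1 and with the same $\Theta_v$, so they are no larger. Their total at $r$ is $\sum_\omega U(\omega)$. ■

The reference run could be large if the pilot underestimated a pool. The extra blanks in the pilot guard against this, through the following inequality.

**Lemma 3.6** *Let $Y=\sum_ih_iJ_i$ be a finite sum, where the $J_i$ are independent Poisson variables and $0\le h_i\le1$. For every integer $j\ge0$,*
$$\mathbb E\big[(Y+2+j)^{-j}\big]\le(\mathbb EY+2)^{-j}.$$

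**Proof:** The case $j=0$ is trivial. For $j\ge1$, let $f(s)=(s+1+j)^{-j}$, which is decreasing. The Poisson identity $\mathbb E[J_if(Y)]=\mathbb E[J_i]\,\mathbb E f(Y+h_i)$ gives $\mathbb E[Yf(Y)]\ge\mathbb E[Y]\,\mathbb Ef(Y+1)$. Hence
$$(\mathbb EY+2)\,\mathbb Ef(Y+1)\le\mathbb E[(Y+2)f(Y)]\le\mathbb E\big[(Y+1+j)^{-(j-1)}\big],$$
and the claim follows by induction. ■

**Lemma 3.7** *For every $\omega$, we have $\mathbb E\,\Delta\le3nM$.*

**Proof:** Let $A_v(x)$ be $\theta_v$ times the number of pilot items at $v$ with record $x$. Let $B_v(x)$ be $\theta_v$ times the expected number of such items in the reference run, given the pilot. By (1),
$$B_v(x)=p_v(x)\prod_{u\in\mathrm{ch}(v)}B_u\big(x|(D_u\cup S_u)\big)\ \text{ if }x(v)\ne*,\qquad B_v(\bot_\alpha)=\theta_v.$$
In particular, $\theta_v$ and $B_v$ are determined by the pilot strictly below $v$.

A *test* for an antichain $C$ is a nonnegative function $g$ of one record at each node of $C$ that never decreases when values are starred. Let $A_C(g)$ and $B_C(g)$ be its integrals against the product measures $\prod_{c\in C}A_c$ and $\prod_{c\in C}B_c$. A nonzero test is positive on some tuple of blanks, so it has $A_C(g)>0$. Put $R_C(g)=B_C(g)/A_C(g)$, with $R_C(0)=0$. We claim that every fixed test satisfies
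$$\mathbb E\big[R_C(g)^q\big]\le(1+2^{-q})^{|D_C|}. \tag{6}$$

We use induction on $|D_C|$. The claim is clear if $C=\emptyset$ or $g=0$. Otherwise pick $v\in C$, and set $C_2=C\setminus\{v\}$ and $C_1=C_2\cup\mathrm{ch}(v)$. Writing $z$ for a tuple of records at $C_2$, define
$$g_1\big((x_u)_{u\in\mathrm{ch}(v)},z\big)=\sum_\beta p_v(x)\,g(x,z),\qquad g_2(z)=\sum_\alpha g(\bot_\alpha,z).$$
The first sum is over the admissible $\beta$ that agree with each $x_u$ on $S_u$, and $x$ is the union of $\beta$ and the $x_u$. These are tests for $C_1$ and $C_2$, and
$$B_C(g)=B_{C_1}(g_1)+\theta_vB_{C_2}(g_2).$$

Condition on the pilot in $D_C\setminus\{v\}$. This fixes $B_C(g)$. Let $h(x)=A_{C_2}(g(x,\cdot))$ and $a=A_{C_2}(g_2)>0$. Since $g$ is a test, $0\le h(x)\le a$. We have
$$A_C(g)=\theta_va\,(Y+\lambda),$$
where $Y$ is the sum of $h(x)/a$ over the pilot's surviving draws at $v$. The numbers of survivors on different combinations are independent Poisson variables, and by (1) the conditional mean of $\theta_vaY$ is $A_{C_1}(g_1)$. As $\lambda=q+2$, Lemma 3.6 bounds the conditional expectation of $R_C(g)^q$ by
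$$\left(\frac{B_{C_1}(g_1)+\theta_vB_{C_2}(g_2)}{A_{C_1}(g_1)+2\theta_vA_{C_2}(g_2)}\right)^q\le\max\Big\{R_{C_1}(g_1),\tfrac12R_{C_2}(g_2)\Big\}^q\le R_{C_1}(g_1)^q+2^{-q}R_{C_2}(g_2)^q.$$
Both $D_{C_1}$ and $D_{C_2}$ are smaller than $D_C$, so taking expectations proves (6).

Now fix $v$, and take $C=\mathrm{ch}(v)$. Let $g$ count the admissible $\beta$ that agree with the given records. This is a test, since it depends only on values in the sets $S_u$. Then $R_C(g)$ is the conditional expected number of combinations at $v$ in the reference run, divided by $K_v$. So the expected number of reference draws at $v$ is $M\,\mathbb E R_C(g)$. Since $2^q\ge n$, inequality (6) and Jensen's inequality give $\mathbb ER_C(g)\le\exp(1/q)<3$. Summing over $v$ proves the lemma. ■

We can now state the main result.

**Theorem 3.8** *Let $G$ be a Boolean BN with $n$ nodes and arbitrary CPTs, given with a tree decomposition of width $k$ of its unmoralized graph. Let $O$ be any set of nodes.*

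*(a) For every observation $\omega$ with $\Pr\{\omega\}>0$, the algorithm halts with probability 1 and solves* SAMP *exactly.*

*(b) When $\omega$ is drawn from the BN, the algorithm uses at most 8 trials, $O(4^kn^2\log n)$ queries and $O(4^kn^3\log n)$ other operations in expectation.*

**Proof:** By Lemma 3.7 and Markov's inequality, $\Delta\le L$ with probability at least $1/2$. By Lemma 3.4 and the Cauchy–Schwarz inequality, a trial succeeds with probability
$$s(\omega)=\Pr\{\omega\}\;\mathbb E\left[\frac{\mathbf 1\{\Delta\le L\}}{\theta_rN_1}\right]\ge\frac{\Pr\{\omega\}}{4U(\omega)}>0.$$
Together with Lemma 3.4, this proves (a). By Lemma 3.5, the average number of trials is
$$\sum_{\omega:\,\Pr\{\omega\}>0}\frac{\Pr\{\omega\}}{s(\omega)}\le4\sum_\omega U(\omega)\le8.$$

For every $\omega$, the pilot makes $nM$ draws in expectation, and Parts 2 and 3 are stopped after $O(nM)$ draws. Wald's identity now gives the bound on queries.

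The combinations need not be listed. Group each pool by its values on $S_u$. For each $\beta$, the combinations form a product of groups, so they can be counted and sampled uniformly. The new combinations in Part 3 form a disjoint union of such products, indexed by $\beta$ and the first child that supplies a new item. We generate the total number of draws at a node by a Poisson process, stopping at the cutoff if there is one, and assign each draw to a uniform combination. This takes $O(n)$ operations per draw, including the assembly of its record, and $O((k+1)2^kn)$ further operations per trial. ■

### 3.5 THE INF AND PROB PROBLEMS

**Corollary 3.9** *In the setting of Theorem 3.8, let $0<\varepsilon\le1$. There are algorithms that, for every observation of positive probability, achieve the following with probability at least $3/4$.*

*(a)* INF *is solved to additive error $\varepsilon$. The average cost is $O(4^kn^2\varepsilon^{-2}\log n)$.*

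*(b)* PROB *is solved to relative error $\varepsilon$. The average cost is $O(4^kn^4\varepsilon^{-2}\log n)$.*

**Proof:** For (a), average $\lceil\varepsilon^{-2}\rceil$ exact samples and apply Chebyshev's inequality.

For (b), list $O$ as $o_1,o_2,\ldots$, let $\omega_i$ be the restriction of $\omega$ to the first $i$ of these nodes, and let $\pi_i=\Pr\{\omega_i\mid\omega_{i-1}\}$. Put $t=\lceil32n/\varepsilon^2\rceil$. For each $i$, sample from the posterior given $\omega_{i-1}$ until $t$ samples agree with $\omega(o_i)$. Let $Z_i$ be the number of samples used.

The variables $Z_i/t$ are independent, with mean $1/\pi_i$ and relative variance at most $1/t$. Their product has mean $1/\Pr\{\omega\}$ and relative variance at most $(1+1/t)^n-1\le\varepsilon^2/16$. With probability at least $3/4$ it has relative error at most $\varepsilon/2$, and we output its reciprocal.

Given $\omega_{i-1}$, the average of $t/\pi_i$ over the value of $o_i$ is at most $2t$. So Theorem 3.8, applied to each prefix of $O$, and Wald's identity give the cost bound. ■

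## 4 HARDNESS RESULTS

### 4.1 A NEARLY MATCHING LOWER BOUND

A separator of $k$ nodes has $2^k$ configurations, and its $k$ CPTs may all return prescribed values with probability only $2^{-k}$. The next result shows that these two costs multiply, and that the factor $n^2$ multiplies both. The change-of-measure step follows the usual lower bound argument for bandits (Auer et al., 2002).

**Theorem 4.1** *There is a constant $C_0$ such that for all $k\ge2$ and $n\ge C_0k^2$, there are an $n$-node dag of treewidth at most $k$, a set $O$ and a node $v$ with the following property. Suppose that, for every choice of CPTs and with $\omega$ drawn from the BN, an algorithm either*

*(i) estimates $\Pr\{v=1\mid\omega\}$ to within $1/4$, with probability at least $3/4$ over $\omega$ and its own randomness, or*

*(ii) samples from the posterior with average total variation error at most $1/4$.*

*Then for some choice of CPTs its average cost is*
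$$\Omega\left(\frac{4^kn^2}{k^2(k+\log n)^2}\right).$$
*This holds even if queries return table entries.*

**Proof:** *The network.* There are $m$ blocks. Block $j$ has independent fair bits $a^j\in\{0,1\}^k$ and $z^j\in\{0,1\}^\ell$, and $k$ deterministic nodes $b^j=h_j(a^j,z^j)$. The observed nodes are the bitwise sums
$$c^j=a^j\oplus b^j\quad(j\le m),\qquad d^j=b^j\oplus b^{j+1}\quad(j<m).$$
The node $v$ is $b^1_1$.

For a tree decomposition, put the nodes of $b^j$ in a bag $W_j$. Join $W_j$ to $W_{j+1}$ by the path of bags $\{b^{j+1}_1,\ldots,b^{j+1}_i,b^j_i,\ldots,b^j_k\}$, for $i=1,\ldots,k$. Attach a bag $W_j\cup\{w\}$ to $W_j$ for each fair bit $w$ of block $j$. Each observed node has two parents that now share a bag, so it can be placed in an attached bag of size 3. The width is $k$.

Set $\ell=2k+2\lceil\log_2n\rceil$, $m=\lfloor n/(4k+\ell)\rfloor$ and $\gamma=\sqrt{32k/m}$. Add isolated nodes to bring the total to $n$. Then $2^\ell\ge4^km^2$, and $\gamma\le1/2$ if $C_0$ is large enough.

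*The tables.* Call the first $k-1$ bits of a $k$-bit string its *prefix*. For each $j$, $a$ and prefix $u$, choose an independent fair bit $s_j(a,u)$. Given these bits, choose each value $h_j(a,z)$ independently. Its prefix $u$ is uniform, and its last bit equals $s_j(a,u)$ with probability $(1+\gamma)/2$. Then draw a configuration from the resulting BN, and put $\alpha=b^1$. We let one query reveal a whole value $h_j(a,z)$, and we assume that no query is repeated.

Averaged over the tables, all the strings $a^j,z^j,b^j$ are independent and uniform. The map $(a^j,b^j)_j\mapsto(\alpha,\omega)$ is a bijection, so $\alpha$, $\omega$ and the $z^j$ are independent and uniform. Given $\omega$, each *candidate* $\eta\in\{0,1\}^k$ for $\alpha$ determines values $a^j(\eta)$ and $b^j(\eta)$, and each map $\eta\mapsto a^j(\eta)$ is a bijection.

Say that block $j$ *supports* $\eta$ if $s_j(a^j(\eta),u)$ equals the last bit of $b^j(\eta)$, where $u$ is the prefix of $b^j(\eta)$. Conditioned on $\omega$, $\alpha$ and the $z^j$, the tables have the following law.

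- The bits $s_j(a,u)$ are independent. Each block supports $\alpha$ with probability $(1+\gamma)/2$, and all the remaining bits are fair.
- The $m$ entries $h_j(a^j(\alpha),z^j)$ are forced to equal $b^j(\alpha)$. The other entries are generated from the bits $s_j(a,u)$ as before.

*Step 1: the tables and $\omega$ almost determine $\alpha$.* Estimate $s_j(a,u)$ by the majority of the last bits of those values $h_j(a,z)$ that have prefix $u$. Each $z$ casts a vote in $\{-1,0,1\}$ with mean $2^{1-k}\gamma$ in favor of the truth. By Hoeffding's inequality, the estimate is wrong with probability at most $\exp(-2^{\ell+1}\gamma^2/4^k)\le\exp(-64km)$. There are fewer than $m4^k$ such bits.

Also by Hoeffding's inequality, $\alpha$ is the unique candidate supported by more than $m(1/2+\gamma/4)$ blocks, except with probability $2^k\exp(-m\gamma^2/8)=2^k\exp(-4k)$. Thus $\alpha$ can be recovered from the tables and $\omega$ with error probability below $0.002$.

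Let $\pi=\Pr\{v=1\mid\omega\}$ in the random BN. It follows that $\mathbb E\min(\pi,1-\pi)\le0.002$, and hence
$$\mathbb E|\pi-\alpha_1|=\mathbb E[2\pi(1-\pi)]\le0.004.$$
So $|\pi-\alpha_1|<1/4$ with probability at least $0.984$. An algorithm of type (i) therefore guesses $\alpha_1$ with probability at least $0.73$, by rounding its estimate. So does an algorithm of type (ii), by reporting its sampled value of $v$, since an exact sample differs from $\alpha_1$ with probability $\mathbb E|\pi-\alpha_1|$.

*Step 2: few queries reveal little about $\alpha$.* Consider an algorithm that makes at most $T=4^k/(600\gamma^4)$ queries. Fix $\omega$ and the algorithm's random choices. Let $P_\alpha$ be the law of its transcript when the tables are generated as above but no entries are forced. Let $P_0$ be the law when, in addition, all bits $s_j(a,u)$ are fair. Without forcing, the transcript is independent of the $z^j$. So forcing changes it with probability at most $T2^{-\ell}<0.01$.

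Let $T_\alpha$ be the number of queries $(j,a,z)$ with $a=a^j(\alpha)$. Then $\sum_\alpha T_\alpha\le T$. Given the history, the bits $s_j(a,u)$ are independent under both laws, and the prefix of the next answer is uniform. The law of its last bit can differ only if the query counts towards $T_\alpha$ and the prefix is that of $b^j(\alpha)$. The latter event has probability $2^{1-k}$.

In that case, let $t$ and $t'$ be the conditional probabilities under $P_0$ and $P_\alpha$ that block $j$ supports $\alpha$. By Bayes' rule,
$$0\le t'-t=\frac{2\gamma t(1-t)}{1+\gamma(2t-1)}\le\gamma.$$
The two probabilities for the last bit thus differ by at most $\gamma^2$, and both lie in $[1/4,3/4]$. Their Kullback–Leibler divergence is at most $\gamma^4/(3/16)\le6\gamma^4$. By the chain rule,
$$2^{-k}\sum_\alpha\mathrm{KL}(P_0\,\|\,P_\alpha)\le2^{-k}\sum_\alpha12\cdot2^{-k}\gamma^4\,\mathbb E_{P_0}T_\alpha\le\frac{12\gamma^4T}{4^k}=0.02.$$
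By Pinsker's inequality and concavity, the total variation distance between $P_0$ and $P_\alpha$ averages at most $0.1$. Since $P_0$ does not depend on $\alpha$, the algorithm guesses $\alpha_1$ with probability at most $0.5+0.1+0.01=0.61$.

*Conclusion.* Suppose that the given algorithm has average cost at most $T/10$ for every choice of tables. Stopping it before it exceeds $T$ queries loses at most $0.1$ in success probability. By Step 1 it then guesses $\alpha_1$ with probability at least $0.63$, contradicting Step 2. Finally, $T=\Omega(4^km^2/k^2)$ and $m=\Omega(n/(k+\log n))$. ■

### 4.2 INVERTING CIRCUITS

A Boolean circuit with uniform inputs is a BN whose other nodes are deterministic. We count the input nodes in its size and its treewidth. If the outputs are observed, SAMP asks for a uniformly random preimage. Theorem 3.8 finds one for the image of a random input using $O(4^kn^2\log n)$ gate evaluations in expectation.

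A decomposition of width at most $2k+1$ can be computed in time $2^{O(k)}n$ (Korhonen, 2021). Hence circuits of polynomial size and treewidth $O(\log n)$, with polynomial time gates of any fan-in, do not compute one-way functions. The base 4 is optimal for black-box gates even if any preimage is accepted.

**Proposition 4.2** *For every $k\ge2$, there is a distribution on circuits with at most $10k^2$ nodes and treewidth at most $k$ such that any algorithm making at most $T$ gate queries inverts the image of a random input with probability at most $2T/4^k+2^{1-k}$.*

**Proof:** Use the network of Theorem 4.1 with $\ell=k-1$, $m=2k$ and uniformly random functions $h_j$. Given $\omega$, the strings $\alpha$ and $z^j$ are again uniform, and the tables are uniform apart from the $m$ forced entries.

Run the algorithm on tables without forcing, which are independent of $\alpha$ and the $z^j$. Each query meets a forced position with probability $2^{-k}2^{-(k-1)}$. The output has first input block $a^1(\alpha)$ with probability at most $2^{-k}$. Outside these events, success on the real tables requires a preimage belonging to a candidate $\eta\ne\alpha$. For this, each $b^j(\eta)$ must be among the $2^{k-1}$ values of $h_j(a^j(\eta),\cdot)$, none of which is forced. This has probability at most $2^{-m}$ for each $\eta$, and at most $2^{-k}$ in total. ■

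### 4.3 WORST-CASE OBSERVATIONS AND EXACT VALUES

Finally, we explain why Theorem 3.8 concerns sampling and average cost. In the General Factor problem, we are given a graph $H$ with a set of allowed degrees at each vertex, and we ask for a subset of the edges that gives every vertex an allowed degree. This problem is W[1]-hard when parameterized by the treewidth of $H$ (Samer and Szeider, 2011). The following is a direct consequence.

**Proposition 4.3** *Assume that W[1]-hard problems have no randomized fixed-parameter algorithms. Then, even for symmetric CPTs given explicitly, none of the following is possible in expected time $f(k)n^{O(1)}$ for a computable $f$:*

*(a) solving* SAMP *on every observation of positive probability;*

*(b) solving* INF *exactly when no node is observed;*

*(c) solving* MPE *when no node is observed.*

**Proof:** Create a fair bit for each edge of $H$. For each vertex, create a node that equals 1 exactly when the number of incident bits set to 1 is an allowed degree. Let $g$ be the AND of the vertex nodes. All CPTs are symmetric, and the treewidth exceeds that of $H$ by at most a constant. A factor exists if and only if $\Pr\{g=1\}>0$, which gives (b).

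For (a), observe $g=1$, run the sampler for twice its time bound, and check any output. For (c), add a node that is 0 if $g=1$ and is a fair bit otherwise. A most probable configuration then has $g=1$ if and only if a factor exists. ■

## 5 CONCLUSIONS

For Boolean BNs of unmoralized treewidth $k$ with arbitrary CPTs, exact posterior sampling takes $O(4^kn^2\log n)$ queries on average over the observations that the network generates. In the worst case over such networks, this is optimal up to a factor polynomial in $k$ and $\log n$ when $k\ge2$ and $n\ge C_0k^2$.

Two questions remain open. First, our lower bound uses black-box tables, and we do not know whether the base 4 can be reduced for symmetric CPTs that are given explicitly. Second, the sampler stores all of its draws so that it can pad them. It would be useful to know whether the same average cost is possible with much less memory.
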